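# Donsker classes of sets for Gaussian sequences: the critical covariance exponent is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stationary Gaussian sequence with covariances $r(k)=O(k^{-D})$ and $\sum|r(k)|^m<\infty$, and remove from its empirical process the Hermite components of order less than $m$. For $D>1/4$ we prove that this process converges over every countable class of sets that is Donsker for independent observations. No entropy bound and no spectral density are required. For every $D<1/4$ we construct a counterexample, in which the class satisfies Dudley's bracketing condition and has any prescribed lower bound on its Hermite rank. Under polynomial decay, and apart from $D=1/4$, this determines when the Gaussian results of Ben Hariz (Stochastic Process. Appl. 115 (2005) 339) can be improved, for sets, all the way to the independent theory.

*MSC:* 60F05; 60F17; 60G15

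*Keywords:* Bracketing; Donsker classes; Empirical processes; Gaussian sequences; Hermite rank

## 1. Introduction

Let $(X_i)$ be a stationary Gaussian sequence with standard marginal law $\gamma$, of density $\varphi$, and let $r(k)=\mathbb E X_0X_k$. Write $h_k$ for the orthonormal Hermite polynomials and $c_k(f)=\int fh_k\,d\gamma$. A function $f$ has *rank at least $m$* if $c_k(f)=0$ for $1\le k<m$. We identify sets with their indicators and put
$$Z_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big[f(X_i)-\mathbb Ef(X_0)\big].$$
If $\sum|r(k)|^m<\infty$, the theorem of Breuer and Major [5] gives the finite dimensional convergence of $Z_n$ on square integrable functions of rank at least $m$. The question is over which classes this convergence is uniform.

For independent observations, Ossiander [17] showed that it suffices for the square root of the $L^2$ bracketing entropy to be integrable. For sets, and for uniformly bounded functions, this follows from Dudley's condition [10]
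$$\int_0^1\varepsilon^{-1/2}\sqrt{\log N_{[\,]}(\varepsilon,\|\cdot\|_1,\mathscr F)}\,d\varepsilon<\infty,\tag{1}$$
which Ben Hariz [3] records as the benchmark for the independent case. The Donsker classes of sets were characterized by Giné and Zinn [11] and Talagrand [20].

The Gaussian results are much more restrictive. For summable covariances, Arcones [2] assumed that $\int_0^1N_{[\,]}^{1/2}(\varepsilon,\|\cdot\|_2,\mathscr F)\,d\varepsilon$ is finite. For bounded classes, Ben Hariz [3, Corollary 3] weakened this to
$$\int_0^1N_{[\,]}^{1/4}(\varepsilon,\|\cdot\|_2,\mathscr F)\,d\varepsilon<\infty.\tag{2}$$
Under $\sum|r(k)|^m<\infty$, families of sets $\{G\le x\}$ of rank $m$ were treated by Csörgő and Mielniczuk [8] and in [3, Section 3.3]. Dehling and Taqqu [9] and Buchsteiner [6] studied the long memory normalization. The recent papers [4,14,15] address uniformity in the time parameter of the Breuer–Major theorem.

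We show that dependence imposes no further restriction on a class of sets when $r(k)=O(k^{-D})$ with $D>1/4$, and that $1/4$ cannot be lowered. If the spectral density is bounded below, the sequence has an independent summand, and one can condition on the rest. Our hypothesis allows a singular spectral measure, for which no such summand exists.

Section 2 states the results, Section 3 gives applications, and Section 4 contains the proofs.

## 2. Main results

**Definition 1.** For an integer $m\ge1$ let
$$W_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\Big[f(X_i)-\sum_{k=0}^{m-1}c_k(f)h_k(X_i)\Big].$$
A class is *$\gamma$-Donsker* if it satisfies the uniform CLT for independent observations with law $\gamma$.

Thus $W_n=Z_n$ on functions of rank at least $m$. Our hypothesis on the sequence is the following.

**H$(D,m)$.** $r(k)=O(k^{-D})$ and $\sum_k|r(k)|^m<\infty$.

**Theorem 1.** *Assume* H$(D,m)$ *with $D>1/4$. Let $\mathscr C$ be a countable $\gamma$-Donsker class of Borel sets. Then $W_n$ converges in law in $l^\infty(\mathscr C)$ to a tight centered Gaussian process with covariance*
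$$\sum_{k\ge m}c_k(C)c_k(C')\sum_{j\in\mathbb Z}r(j)^k.$$

Independent sequences satisfy H$(D,1)$, so the hypothesis on $\mathscr C$ cannot be weakened. The next result shows that the exponent cannot be lowered. Say that a measurable map $G$ has *rank at least $m$* if every bounded measurable function of $G$ does.

**Theorem 2.** *Let $0<D<1/4$, $4D<\nu<1$ and $m>1/D$. There are a stationary Gaussian sequence satisfying* H$(D,m)$, *a Borel function $G$ of rank at least $m$, and a countable class $\mathscr C\subset\sigma(G)$ such that*
$$\log N_{[\,]}(\varepsilon,\|\cdot\|_1,\mathscr C)=O(\varepsilon^{-\nu})\qquad\text{and}\qquad\sup_{C\in\mathscr C}Z_n(C)\to\infty\ \text{ in probability}.$$
*In particular $\mathscr C$ satisfies* (1) *and is $\gamma$-Donsker.*

Informally, $n$ observations may have only about $n^{2D}$ degrees of freedom. A Donsker class of sets can have that much entropy only on a region of measure about $n^{-2D}$. Such a region receives $n^{1-2D}$ observations, which exceeds $\sqrt n$ exactly when $D<1/4$.

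**Remark.** The restriction to sets matters: Theorem 1 is false for general Donsker classes of functions when $D<1/2$ (see the end of Section 4.2). We do not settle $D=1/4$. Our proof also uses the pointwise decay of $r$, which the summability hypotheses of [3] do not imply.

## 3. Examples of application

### 3.1. Case of bounded functions

Under polynomial decay, condition (2) can be replaced by the independent benchmark.

**Corollary 1.** *Assume* H$(D,m)$ *with $D>1/4$. If $\mathscr F$ is countable, uniformly bounded and satisfies* (1), *then $W_n$ converges in $l^\infty(\mathscr F)$ to a tight Gaussian process.*

By Theorem 2 this fails for every $D<1/4$.

### 3.2. Case of subordinated sequences

For the half lines considered in [3,8], the value of the Hermite rank plays no role. For general classes of sets it does.

**Corollary 2.** *Let $G$ have rank at least $m$, and let $r(k)=O(k^{-D})$ with $mD>1$. If $m\le4$, every countable class of sets that is Donsker for independent copies of $G(X_0)$ is Donsker for $(G(X_i))$. For each $m\ge5$ this statement is false.*

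## 4. Proof of main results

Outside Section 4.2, $A\preccurlyeq B$ means $A\le CB$ with $C$ depending only on $D$. Throughout, $n$ is large. We use the following inequality of Chen, Dafnis and Paouris [7, Theorem 1]. If jointly Gaussian standard variables $N_j$ have covariance matrix at most $\lambda\,\mathrm{Id}$, then
$$\mathbb E\prod_j|F_j(N_j)|\le\prod_j\|F_j\|_{L^\lambda(\gamma)}.\tag{3}$$

### 4.1. Proof of Theorem 1

With Corollary 1 in view, we attach marks. Let $U_i$ be independent uniform variables, independent of $X$, and put $\zeta_i=(X_i,U_i)$, with law $P$. For $f$ on $\mathbb R\times[0,1]$ write $\bar f(x)=\int f(x,u)\,du$ and $S_n(f)=\sum_{i\le n}f(\zeta_i)$. Define $W_n(f)$ as before, with $c_k(f)=c_k(\bar f)$.

Let $\mathscr C$ be a countable $P$-Donsker class of sets, and let $\mathscr D_\delta=\{1_C-1_{C'}:P(C\triangle C')\le\delta\}$. By [5], it suffices to prove
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E\sup_{\mathscr D_\delta}|W_n|=0.\tag{4}$$
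Let $\mathscr A$ consist of the sets $\{f\ne f'\}$ with $f,f'\in\mathscr D_1$. Their indicators are $\min(1,|f-f'|)$, so $\mathscr A$ is $P$-Donsker [24, Theorem 2.10.6].

We make three reductions.

- Decreasing $D$, assume $1/4<D<1/2$.
- Assume $m=400$. This changes $W_n(f)$ by finitely many terms $c_k(f)n^{-1/2}S_n(h_k)$, where $|c_k(f)|\le\sqrt\delta$ and the second factor has bounded variance.
- Splitting time into finitely many residue classes, assume $|r(k)|\le\rho k^{-D}$ for $k\ge1$, where $\rho=\rho(D)\le1/6$ is fixed below.

Choose unit vectors $v_i$ with $\langle v_i,v_j\rangle=r(i-j)$. Let $\Pi_F$ be the projection onto a subspace $F$. For a set $U$ of indices, $\Pi_U$ projects onto the span of the corresponding vectors.

A finite set of indices is *free* if it can be ordered so that each $v_i$ has squared distance at least $1/2$ from the span of its predecessors. Subsets of free sets are free. The joint density of the Gaussian variables indexed by a free set is at most $1$.

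The six lemmas below are proved in Section 4.3.

**Lemma 1.** *Let $I$ be finite, with Gram matrix $\Gamma$, and let $e(I)=\sum_{i\ne j\in I}r(i-j)^2$.*

(a) *If $\dim F\le d$, then $\sum_{i\in I}|\Pi_Fv_i|^2\le d+\sqrt{d\,e(I)}$.*

(b) *If $e(I)\le B|I|$ with $B\ge1$, then $I$ has a free subset of size at least $|I|/(16B)$.*

(c) *Suppose $\Gamma=\Gamma_0+\Gamma_1$ with $\Gamma_0\ge\frac34\mathrm{Id}$. Then $\Gamma$ has at most $16\|\Gamma_1\|_{HS}^2$ eigenvalues below $1/2$, and $I$ becomes free after deleting at most that many elements.*

**Lemma 2.** *There is an absolute constant $c\in(0,1/4)$ such that, for $|f|\le2$ and even $p\le n^c$,*
$$\|W_n(f)\|_p\preccurlyeq\sqrt p\,(\|f\|_2+n^{-c}).$$

Now fix
$$\alpha=\frac{4D-1}3,\quad\eta=\frac{c\alpha^2}{100},\quad s=\lceil4/\eta\rceil,\quad\rho=\frac\eta{2s},\quad Q=n^\eta,\quad\tau=\frac1{\log n}.$$
A *dyadic interval* is a set of integers $(j2^a,(j+1)2^a]$ that meets $[1,n]$, with $2^a\le n$. There are at most $3n$ of them, and indices beyond $n$ are ignored.

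A *level* is a power of two $H\in[n^c,\sqrt n]$. Note that $H^\alpha\ge Q^{100/\alpha}$. The *blocks* of level $H$ are the dyadic intervals of length $\ell\in(H^{1-\alpha}/2,H^{1-\alpha}]$, numbered consecutively.

Suppose $i$ lies in one block, and $I$ consists of at most $QH$ indices lying in distinct other blocks of the same parity. Then
$$\sum_{j\in I}r(i-j)^2\le Q^{-100},\tag{5}$$
because the sum is $\preccurlyeq(QH)^{1-2D}\ell^{-2D}\preccurlyeq QH^{-2\alpha}$.

*Localization.* Let $X'$ be a copy of $X$ independent of $\zeta$, and let $Y=X+\tau X'$. Then
$$X_i=\frac{Y_i}{1+\tau^2}+\tau'\xi_i,\qquad\tau'=\frac\tau{\sqrt{1+\tau^2}},\tag{6}$$
where $\xi$ has the law of $X$ and is independent of $Y$. Define $x_n>0$ by $\varphi(x_n)=n^{-0.7}$, and put
$$O_i=[Y_i-\tau,Y_i+\tau]\cap[-x_n,x_n],\quad w_i=\tau^{-1}1_{O_i},\quad T_A=\{i\le n:\zeta_i\in A,\ X_i\in O_i\}.$$

**Lemma 3.** *With probability $1-O(n^{-2})$ the following hold. First, $\sum_{i\le n}w_i\preccurlyeq n\varphi$. Second, from every dyadic interval $b$ one can delete at most $s$ indices so that the others satisfy $\sum w_i\le Q^3|b|\varphi$.*

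In the next two lemmas we condition on such a $Y$.

**Lemma 4.** *Let $\mathscr A'\subset\mathscr A$, and let $\sum_{i\in I}w_i\le M\varphi$. Suppose that, with probability at least $3/4$, a Poisson process of intensity $LP$ has fewer than $j$ points in every member of $\mathscr A'$. Then the probability that some $T_A\cap I$, $A\in\mathscr A'$, contains a free set of size $2j$ is at most $(32M/L)^j$.*

Call a block *heavy for $A$* if it contains more than $100s$ elements of $T_A$.

**Lemma 5.** *Fix a level $H$. With probability $1-O(n^{-3})$, for every $A\in\mathscr A$ with $P(A)\le1/H$, the heavy blocks together contain at most $H/Q$ elements of $T_A$.*

The main estimate is a Bernstein inequality, up to constants, on the event that no block sum is large.

**Lemma 6.** *Fix a level $H$ and a set $\mathscr B$ of blocks of the same parity. Let $g_i:\mathbb R\times[0,1]\to[-1,1]$ satisfy*
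$$\sum_{i\in b}\iint|g_i|\,dx\,du\le1\quad(b\in\mathscr B),\qquad\|\bar g_i*N(0,Q^{-2})\|_\infty\le e^{-\log^4n}.$$
*Put $V=\sum_i\iint|g_i|\,dx\,du$ and $y_b=\sum_{i\in b}g_i(\xi_i,U_i)$. Then, for some $C=C(D)$,*
$$\mathbb P\Big(\max_{\mathscr B}|y_b|\le1,\ \Big|\sum_{\mathscr B}y_b\Big|>C(\sqrt{HV}+H)\Big)\le e^{-4H}.$$

*Chaining.* Fix $\omega\in(0,1/3)$. Since $\mathscr C$ is Donsker, the expected supremum of the isonormal process over $\mathscr D_\delta$ tends to zero with $\delta$. For small $\delta$, Talagrand's majorizing measure theorem [21] therefore gives maps $\pi_k:\mathscr D_\delta\to\mathscr D_\delta$, each with at most $2^{2^k}$ values, such that $\pi_0=0$ and
$$\sup_f\sum_{k\ge0}2^{k/2}\|f-\pi_kf\|_2\le\omega.$$
There are at most $4^{2^k}$ *links* $\Delta_k=\pi_kf-\pi_{k-1}f$. They are integer valued, so their supports belong to $\mathscr A$ and have measure at most $\|\Delta_k\|_2^2\le2^{-k}$.

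Let $k_1$ and $k_2$ be maximal with $2^{k_1}\le n^c$ and $2^{k_2}\le\omega\sqrt n$. The decomposition
$$f=\pi_{k_1}f+(\pi_{k_2}f-\pi_{k_1}f)+(f-\pi_{k_2}f)$$
gives $\mathbb E\sup_{\mathscr D_\delta}|W_n|\le E_1+E_2+E_3$.

We also need a crude bound. Suppose $|F|\le2\cdot1_A$ with $P(A)\le n^{-1/2}$. For $1\le k<m$, Hölder's inequality gives $|c_k(F)|\preccurlyeq n^{-0.45}$, while $\mathbb E|S_n(h_k)|\preccurlyeq n^{7/8}$. Hence
$$|W_n(F)|\le2n^{-1/2}S_n(1_A)+2\sqrt n\,P(A)+\Theta_n,\tag{7}$$
where $\Theta_n$ does not depend on $F$ and $\mathbb E\Theta_n\to0$.

*Control of $E_1$.* Apply Lemma 2 with $p=2^k$. For $t\ge8$, the probability that some link with $k\le k_1$ satisfies
$$|W_n(\Delta_k)|>Ct\,2^{k/2}(\|\Delta_k\|_2+n^{-c})$$
is at most $\sum_{k\ge1}(4/t)^{2^k}\preccurlyeq t^{-2}$. Thus $E_1\preccurlyeq\omega+o(1)$.

*Control of $E_2$.* By (7), the region $|x|>x_n$ contributes $o(1)$. So let $F$ be $\pi_{k_2}f-\pi_{k_1}f$ multiplied by $1_{|x|\le x_n}$. Then $\|F\|_2\preccurlyeq n^{-c/2}$.

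Let $K(t)=Q^2K_0(Q^2t)$, where $K_0$ is a fixed real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Define
$$g_i^F=F1_{O_i}-(\bar F1_{O_i})*K,\qquad\kappa(t)=\mathbb P(|t+X_0|\le1),\qquad\tilde K(t)=K(t)\frac{\kappa(t/\tau)}{\kappa(0)}.$$
Averaging over $X'$ gives
$$\kappa(0)\,S_n(F-\bar F*\tilde K)=\mathbb E\Big[\sum_ig_i^F(\zeta_i)\,\Big|\,\zeta\Big].\tag{8}$$

Consider first the smooth function $\psi=\bar F*\tilde K$. We have $\|\tilde K''\|_{L^1}\preccurlyeq Q^4$, and the mass of $|\tilde K''|$ outside $[-\tau,\tau]$ is $O(1/n)$. A shift of size at most $\tau$ changes the $L^2(\gamma)$ norm of $\bar F$ by a bounded factor. So $\|\psi''\|_2\preccurlyeq Q^4n^{-c/2}\to0$. By the Cauchy–Schwarz inequality,
$$|W_n(\psi)|\le\|\psi''\|_2\Big(\sum_{k\ge m}\frac{W_n(h_k)^2}{k(k-1)}\Big)^{1/2},$$
and the last factor has bounded expectation. Thus $\psi$ contributes $o(1)$.

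All moments of $K$ of positive order vanish. A Taylor expansion of high order in $t$ of $\kappa(t/\tau)(h_k\varphi)(\cdot+t)$ therefore gives $\|h_k\varphi-(h_k\varphi)*\tilde K\|_{L^1}=O(1/n)$. Hence $c_k(F-\psi)=O(1/n)$ for $k<m$, and (8) yields
$$E_2\preccurlyeq n^{-1/2}\,\mathbb E\sup_f\Big|\sum_ig_i^F(\zeta_i)\Big|+o(1).\tag{9}$$

Condition on $Y$ as in Lemma 3. Take a link $\Delta=\Delta_k$ with $k_1<k\le k_2$ and support $A$. Put $H=2^k$ and $a_i=\iint_Aw_i\,dx\,du\le2$. Then
$$\iint|g_i^\Delta|\,dx\,du\preccurlyeq\tau a_i,\qquad\|(\bar\Delta1_{O_i})*K\|_\infty\preccurlyeq\min(1,Q^2a_i).$$
Lemma 3 gives $\sum_ia_i\preccurlyeq nP(A)$. In each block, after deleting at most $s$ indices, it gives $\sum a_i\le Q^3\ell/H\le Q^{-2}$. Therefore
$$\sum_{i\in b}a_i\preccurlyeq1,\qquad\sum_{i\in b}|g_i^\Delta(\zeta_i)|\preccurlyeq1+|T_A\cap b|.\tag{10}$$

Let $\phi$ be the centered normal density with standard deviation $\tau'/Q$. After rescaling to variance one, the Fourier transform of $\phi-\phi*K$ vanishes on $[-Q\tau',Q\tau']$. Bounding an $L^1$ norm by the Sobolev $H^1$ norm of the transform, we get
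$$\|\phi-\phi*K\|_{L^1}\preccurlyeq e^{-(Q\tau')^2/4}.$$
So, after the change of variables (6) and division by a constant, the $g_i^\Delta$ satisfy the hypotheses of Lemma 6. By (10) we can choose the constant so that $|y_b|\le1$ on every block that is not heavy.

Apply Lemma 6 to every link, to both parities, and to each of the at most $e^H$ ways of removing at most $H/Q$ blocks. Bound the heavy blocks by Lemma 5 and (10). With probability $1-O(n^{-2})$ we obtain, for all these links,
$$\Big|\sum_ig_i^{\Delta_k}(\zeta_i)\Big|\preccurlyeq\sqrt n\,2^{k/2}\|\Delta_k\|_2+2^k.$$
The sum over $k$ is $\preccurlyeq\omega\sqrt n$. The supremum in (9) is always $\preccurlyeq n$, so $E_2\preccurlyeq\omega+o(1)$.

*Control of $E_3$.* The support of $f-\pi_{k_2}f$ lies in
$$\mathscr A'=\{A\in\mathscr A:P(A)\le2\omega/\sqrt n\}.$$
Apply Lemma 4 with $I=[1,n]$, with $M$ a constant multiple of $n$, and with $L=64M$ and $j=\lceil5\omega L/\sqrt n\rceil$. Its hypothesis holds by asymptotic equicontinuity of the independent empirical process on $\mathscr A$. So, outside an event of probability $2^{-j}$, no $T_A$ with $A\in\mathscr A'$ contains a free set of size $2j$.

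At the level $H=2^{k_2}$, (5) and Lemma 1(b) then show that $T_A$ meets fewer than $32j$ blocks of each parity. Lemma 5 gives
$$|T_A|\le6400sj+H/Q\preccurlyeq\omega\sqrt n$$
for all $A\in\mathscr A'$, with probability $1-O(n^{-2})$. Moreover
$$\mathbb E\big[|T_A|\,\big|\,\zeta\big]=\kappa(0)\,S_n(1_A1_{|x|\le x_n}).$$
Thus $\mathbb E\sup_{\mathscr A'}S_n(1_A)\preccurlyeq\omega\sqrt n$, and (7) gives $E_3\preccurlyeq\omega+o(1)$.

*End of the proof.* The upper limit in (4) is $\preccurlyeq\omega$ for all small $\delta$. Since $\omega$ is arbitrary, (4) and Theorem 1 follow. ∎

### 4.2. Proof of Theorem 2

Here constants may depend on all the fixed parameters. The first three steps work for any $0<2D<\delta<1$.

*The spectral measure.* We use a random construction in the manner of Salem [18]. Choose an integer $q$ with $q(\delta-2D)>2$, then an integer $N$ with $M=N^{1/\delta}\ge q!+1$. Let $V_{jl}$ be independent and uniform on $[0,1]$. Let $\mu$ be the convolution over $j\ge1$ of the uniform measures $\mu_j$ on $\{M^{-j}V_{jl}:l\le N\}$.

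Expand $|\hat\mu_j(t)|^{2q}$. At most $q!N^q$ terms have all their phases cancel. Every other term has expectation at most $2M^j/t$ in modulus. So, whenever $t\ge2N^qM^j$,
$$\mathbb E|\hat\mu_j(t)|^{2q}\le q!N^{-q}+2M^j/t\le M^{1-q\delta}.$$
By independence, $\mathbb E|\hat\mu(t)|^{2q}\preccurlyeq t^{1-q\delta}$. Hence $\sum_{t\ge1}t^{2qD}|\hat\mu(t)|^{2q}$ is almost surely finite. Fix such an outcome and put $r=\operatorname{Re}\hat\mu$. Then $r(k)=O(k^{-D})$.

*A small net for the sample.* For every $n$, the support of $\mu$ is covered by $O(n^\delta)$ intervals of length $1/n$. Take $v_t=e^{it\theta}$ in $L^2(\mu;\mathbb C)$, viewed as a real Hilbert space. On each interval, replace $v_t$ by its Taylor polynomial of degree $\lceil\log n\rceil$. This puts $v_1,\dots,v_n$ within $n^{-10}$ of a subspace of dimension $d\preccurlyeq n^\delta\log n$.

Thus $X_t=\langle a_t,g\rangle+e_t$, where $g$ is standard normal in $\mathbb R^d$, $|a_t|\le1$ and $\|e_t\|_2\le n^{-10}$. With probability tending to one, $|g|_\infty\le n$ and $\max_t|e_t|\le n^{-6}$. Rounding $g$ to $n^{-7}\mathbb Z^d$ gives a deterministic set $\mathscr X_n\subset\mathbb R^n$ with
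$$\log|\mathscr X_n|\preccurlyeq n^\delta\log^2n,\qquad\mathbb P\Big(\min_{x\in\mathscr X_n}\max_{t\le n}|X_t-x_t|\le n^{-5}\Big)\to1.$$

*The function $G$.* By the Hobby–Rice theorem [13], any $m$ integrable functions on the line are orthogonal to some $\pm1$ step function with at most $m$ sign changes. So any Borel set can be split, with at most $m$ cuts, into two parts on which $h_0,\dots,h_{m-1}$ have equal $\gamma$-integrals.

Iterating gives nested partitions $\mathscr Q_j$ of $\mathbb R$ into $2^j$ cells of measure $2^{-j}$, with at most $m2^j$ cuts. On every cell, $h_1,\dots,h_{m-1}$ integrate to zero. Let $G(x)$ be the point of the Cantor set that encodes the cells containing $x$. By martingale convergence, $G$ has rank at least $m$.

For $x\in\mathscr X_{2^j}$, let $B_x$ be the union of the cells of $\mathscr Q_{2j}$ that contain a coordinate of $x$. Then $\gamma(B_x)\le2^{-j}$. The probability that one of $X_1,\dots,X_{2^j}$ lies within $2^{-5j}$ of a cut of $\mathscr Q_{2j}$ is $O(4^{-j})$. So, with probability tending to one, some $B_x$ contains all these observations.

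*The class.* Choose $\delta\in(2D,\nu/2)$ and $\beta\in(\delta/\nu,1/2)$. Take nested cells $R_j\in\mathscr Q_{\lceil\beta j\rceil}$ and put
$$\mathscr C=\{B_x\cap R_j:\ j\ge j_0,\ x\in\mathscr X_{2^j}\}.$$
The sets of stage at least $j$ lie in the single bracket $[\emptyset,R_j]$, of size at most $2^{-\beta j}$. The logarithm of the number of earlier sets is $O(j^22^{\delta j})$. Since $\delta/\beta<\nu$, the entropy bound follows.

Let $2^{j-1}<n\le2^j$. The count $S_n(1_{R_j})$ has mean of order $n^{1-\beta}$. Its variance is at most $n\gamma(R_j)\sum_{k\in\mathbb Z}|r(k)|^m$, because $R_j$ has rank at least $m$. With probability tending to one, some member of $\mathscr C$ of measure at most $1/n$ contains all the observations that fall in $R_j$. On that member $Z_n$ is at least a constant times $n^{1/2-\beta}$. ∎

To justify the Remark of Section 2, let $D<1/2$ and $m>1/D$, and choose $\delta\in(2D,1)$ and $\beta\in(\delta/2,1/2)$. The functions $2^{-\beta j}1_{B_x}$ satisfy Ossiander's condition, since $\delta/\beta<2$. The supremum of $Z_n$ over them is again at least of order $n^{1/2-\beta}$.

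### 4.3. Other proofs

#### 4.3.1. Proof of the corollaries

For Corollary 1 we may assume $0\le f\le1$. The sets $C_f=\{(x,u):u<f(x)\}$ satisfy (1), so they form a $P$-Donsker class. Also $P(C_f\triangle C_g)=\|f-g\|_1$ and $W_n(f)=\mathbb E[W_n(C_f)\mid X]$. Thus (4) gives equicontinuity, and [5] gives the marginals.

For Corollary 2, if $m\le4$ then $D>1/4$, and Theorem 1 applies to the preimages under $G$. If $m\ge5$, apply Theorem 2 with $1/m<D<1/4$. ∎

#### 4.3.2. Proof of Lemma 1

The sum in (a) is at most the sum of the $d$ largest eigenvalues of $\Gamma$. Since $\|\Gamma-\mathrm{Id}\|_{HS}^2=e(I)$, (a) follows.

Build a free set greedily until it cannot be extended. Let $d$ be its size and $F$ its span. Every omitted index has $|\Pi_Fv_i|^2>1/2$. So (a) gives $|I|-d\le2\sqrt{d\,e(I)}$, which implies (b).

In (c), the $t$ smallest eigenvalues have sum at least $3t/4-\sqrt t\,\|\Gamma_1\|_{HS}$. If that sum is at most $t/2$, then $t\le16\|\Gamma_1\|^2_{HS}$. This proves the first claim. For the second take $t=|I|-d$: the sum is then at most $\sum_i\operatorname{dist}(v_i,F)^2\le t/2$. ∎

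#### 4.3.3. Proof of Lemma 2

We group nearby indices, as in Taqqu's moment bounds [22], and keep track of $p$. Let $g=f-\sum_{k<m}c_k(f)h_k$, $\sigma=\|f\|_2$ and $\theta=n^{-1/100}$, and assume $p\le\theta^{-1/2}$. Then $\|g\|_2\le\sigma$, and hypercontractivity gives $\|g\|_q\preccurlyeq q^{200}$ for $q\ge2$.

Expand $\mathbb ES_n(g)^p$ over tuples $(i_1,\dots,i_p)$. Join two positions when their correlation exceeds $\theta$ in modulus. Let $U$ start as the union of the components of size at least three. Add positions with $|\Pi_Uv_{i_j}|>\theta$ for as long as possible. The remaining positions form singletons and pairs.

We have $e(I)\preccurlyeq|I|^{3/2}$ for every $I$. By Lemma 1(a), at most $Cp^2\theta^{-8}$ indices therefore have projection longer than $\theta$ on a given space of dimension at most $p$. We can order $U$ so that all but at most $|U|/3$ positions have such a projection on the span of their predecessors. So the indices on $U$ can be chosen in at most $(Cp^3n^{0.42})^{|U|}$ ways.

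Let $J$ be the set of distinct indices at the other positions. Put $t_i=2p\theta+|r(i-i')|$ if $i$ is paired with some $i'\ne i$, and $t_i=2p\theta$ otherwise. By diagonal dominance, the covariance of $X_J$ is at most $\operatorname{diag}(1+t_i)$, and its conditional covariance given $X_U$ is at least $\operatorname{diag}(1-t_i)$. We may thus write
$$X_i=\sqrt{1-t_i}\,N_i+\sqrt{t_i}\,N_i'\qquad(i\in J).$$
Here the $N_i$ are independent standard variables, independent of $(N',X_U)$, and $\operatorname{Cov}(N')\le2\,\mathrm{Id}$.

Let $\mathcal O_th_k=t^{k/2}h_k$. Integrate over $N$ and over the marks on $J$. By the Cauchy–Schwarz inequality, (3) and hypercontractivity, the tuple contributes at most
$$\|g\|_{2p}^{|U|}\prod_{i\in J}\|\mathcal O_{t_i}F_i\|_4\le\|g\|_{2p}^{|U|}\prod_{i\in J}\|\mathcal O_{3t_i}F_i\|_2.$$
If $i$ occurs once, then $F_i=\bar g$ and its factor is at most $(3t_i)^{200}\sigma$. If $i$ occurs twice, then $F_i=\overline{g^2}$ and its factor is at most $\sigma^2+C\theta^{1/4}$.

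Summing over a singleton gives $O(1)$. Each index has $O(\theta^{-4})$ neighbors and $\sum r^4<\infty$, so summing over a pair gives $O(n(\sigma^2+\theta^{1/4}))$. There are $3^p$ ways to assign types to the positions, and at most $p^q$ ways to match $2q$ positions. Hence
$$\|S_n(g)\|_p\preccurlyeq p^{203}n^{0.42}+\sqrt{np}\,(\sigma+\theta^{1/8}).$$
A small enough $c$ gives the lemma. ∎

#### 4.3.4. Proof of Lemma 3

Put $Y_i^*=Y_i/\sqrt{1+\tau^2}$. Suppose that distinct indices of $I$ have correlation at most $\rho'$ in modulus. Applying (3) to the factorial moment of order $u$ gives
$$\mathbb P\Big(\#\{i\in I:Y_i^*\in B\}\ge u+t|I|\gamma(B)^{1/(1+u\rho')}\Big)\le t^{-u}.\tag{11}$$
Cover $[-x_n-1,x_n+1]$ by $O(\log^2n)$ cells of length $\tau$. Each has measure at least $n^{-0.8}$, and $\varphi$ varies by a bounded factor across adjacent cells. If $x\in O_i$, then $|x-Y_i^*|\le2\tau$.

For the first claim, apply (11) to each residue class modulo $\lceil n^{0.1}\rceil$, with $u=\lceil\log n\rceil$ and $t=e^3$. Every cell $B$ then receives $\preccurlyeq n\gamma(B)$ points in total.

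For the second, take $I=b$, $u=s$ and $t=Q$. If $\gamma(B)\ge n^{-2}$, the count is less than $s+Q^2|b|\gamma(B)$, except with probability $n^{-4}$. Apply this to every cell, and to the symmetric tail of measure $1/(Q^2|b|)$. Delete the at most $s$ indices in that tail.

Every cell not contained in the tail satisfies $1\preccurlyeq Q^2|b|\gamma(B)/\tau$. The remaining indices therefore satisfy $\sum w_i\preccurlyeq Q^2|b|\varphi/\tau$, which gives the claim. ∎

#### 4.3.5. Proof of Lemma 4

We adapt the planting proof, due to Mossel, Niles-Weed, Sun and Zadik [16], of the spread lemma of [1]. Assume $M\le L$, and let $\pi>0$ be the probability in question. Conditionally on that event, select such a free set, and let $\Xi$ be the corresponding set of $2j$ sample points.

Given $Y$, the variables $X_i$ on a free set of size $t$ have joint density at most $\tau^{-t}$, by (6). Sum over the free subsets of $I$. The $t$th factorial moment density $\psi_t$ of $\Xi$, with respect to $P^t$, then satisfies $\psi_t\le M^t/\pi$. We may take $\psi_{2j}$ to vanish on sets contained in no member of $\mathscr A'$.

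Let $\mathcal N$ be an independent Poisson process of intensity $LP$. By Mecke's formula, the law of $\mathcal N\cup\Xi$ has density
$$\Lambda(\mathcal W)=L^{-2j}\sum_{S\subset\mathcal W,\ |S|=2j}\psi_{2j}(S)$$
with respect to the law of $\mathcal N$. Thus $\Lambda(\mathcal N\cup\Xi)\ge1/2$ with probability at least $1/2$. With probability at least $3/4$, only sets $S$ with more than $j$ points in $\Xi$ contribute to this sum. The expected contribution of those sets is therefore at least $1/8$.

By Mecke's formula again, that expectation equals
$$\sum_{t>j}L^{-t}\,\mathbb E\sum_{S'\subset\Xi,\ |S'|=t}\psi_t(S')\le\pi^{-1}4^j(M/L)^j.$$
Hence $\pi\le8(4M/L)^j\le(32M/L)^j$. ∎

#### 4.3.6. Proof of Lemma 5

*Free subsets.* Let $U$ be a union of $q$ disjoint dyadic intervals of total length $N$, and delete the indices specified in Lemma 3. Apply Lemma 4 to the sets of measure at most $1/H$, with
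$$M=Q^3N,\qquad L=Q^4N,\qquad j=\big\lceil2sq+\tfrac14Q^5(N/H+\sqrt N)\big\rceil.$$
Its hypothesis holds because, $\mathscr A$ being Donsker, the Poisson counts are uniformly at most $3L/H+O_{\mathbb P}(\sqrt L)$. The failure probability is at most $Q^{-j/2}\le n^{-4q}$, and there are at most $(3n)^q$ choices of $U$.

So, with probability $1-O(n^{-3})$, every free subset of every such $T_A\cap U$ has size at most
$$5sq+Q^5(N/H+\sqrt N).\tag{12}$$
The rest of the proof is deterministic.

*Counts in one interval.* Put $\beta=D+1/4\in(1/2,2D)$ and $B=Q^{8/\alpha}$. We claim that
$$|T_A\cap b|\le B|b|^\beta\quad\text{for all dyadic $b$ with }|b|\le H^2.\tag{13}$$
This is trivial if $|b|\le B$. Otherwise assume it for shorter intervals. Summing over dyadic distances and using $\beta<2D$, we get $e(T_A\cap b)\preccurlyeq B|T_A\cap b|$. Lemma 1(b) and (12) then give $|T_A\cap b|\preccurlyeq BQ^5|b|^{1/2}$. Since $|b|^{\beta-1/2}\ge Q^6$, this proves (13).

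*The number of heavy blocks.* Let $q=\lceil Q^{10}\ell\rceil\le H$, and suppose that $q$ blocks of the same parity are heavy. Choose $100s$ elements of $T_A$ in each, forming a set $I$. By (5) and the choice of $\rho$, $e(I)\le|I|$. So $I$ has a free subset of size at least $6sq$. But (12) bounds its size by $5sq+2q$, a contradiction. Hence there are fewer than $2q$ heavy blocks.

*Their contents.* Let $I$ be any set of at most $H$ elements of $T_A$ lying in heavy blocks. Use (13) for distances up to $H^2$, and $H\cdot H^{-4D}\le1$ for larger distances. This gives $e(I)\preccurlyeq B|I|$. By Lemma 1(b) and (12),
$$|I|\preccurlyeq Bq=o(H/Q).$$
This proves the lemma. ∎

#### 4.3.7. Proof of Lemma 6

Put $p=96H$, $h=\lceil H/\log^2n\rceil$ and $M=\log^4n$. We first show that nearly dependent sets of indices have short descriptions. The argument combines Maurey's random sparsification with the idea of containers (see [19]).

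Fix a subspace $F$ and put $u_i=v_i-\Pi_Fv_i$. Call $i$ *admissible* if it lies in a block of $\mathscr B$ and $|\Pi_Fv_i|^2\le Q^{-20}$. A set $R$ of at most $2p$ admissible indices, in distinct blocks, is *degenerate* if both of the following hold:
$$\sum_{i\in R}\langle x,u_i\rangle^2\le M|x|^2\ \text{ for all }x,\qquad\Big|\sum_{i\in R}z_iu_i\Big|\le\frac1Q\ \text{ for some unit vector }z.\tag{14}$$

**Claim.** *For each $k\ge1$ there is a list, depending on $F$, of at most $e^k$ sets of $k$ blocks, called containers, with the following property. Every degenerate set meets at least half of the blocks of some container.*

*Proof of the claim.* The Gram matrix of the $u_i$ is positive semidefinite and dominated by that of the $v_i$, so it has smaller Hilbert–Schmidt norm. Subtracting the diagonal and using (5), we get
$$\sum_{i\ne j\in I}\langle u_i,u_j\rangle^2\le3Q^{-20}|I|\tag{15}$$
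for any set $I$ of at most $QH$ admissible indices in distinct blocks.

Let $R$ be degenerate. Write $z_1^*\ge z_2^*\ge\cdots$ for the numbers $|z_i|$, and put $t_a=\sum_{l\ge Q^a}(z_l^*)^2$. Let $a\ge0$ be the first integer with $t_{a+1}\le M^{-4}t_a$. Then $a\le1/\eta$ and $t_a\ge M^{-4/\eta}$. Comparison with the harmonic series gives $k\in[Q^a,Q^{a+1})$ with $k(z_k^*)^2\ge t_a/M$.

Rescale $z$ so that $z_k^*=1$. Then
$$|z|^2\le kQ,\qquad\sum_{l>Qk}(z_l^*)^2\le k/M^3,\qquad\Big|\sum z_iu_i\Big|\le\sqrt k/M.$$
Let $R_0$ index the $k$ largest coefficients. Let $R_1\supset R_0$ index the $\lfloor Qk\rfloor$ largest, or all of them if there are fewer. By (14), $x=\sum_{R_1}z_iu_i$ satisfies $|x|\le2\sqrt k/M$. Consequently, in *any* degenerate set, all but $256k/M=o(k)$ elements satisfy $|\langle x,u_i\rangle|\le1/8$. Here and below, $o(k)$ is uniform as $n\to\infty$.

Call an admissible $i$ *exceptional* if $\sum_{j\in R_1\setminus\{i\}}\langle u_i,u_j\rangle^2>Q^{-7}$. By (15), $R_1$ has $o(k)$ exceptional elements. Likewise only $o(k)$ blocks disjoint from $R_1$ contain an exceptional index. To see this, adjoin to $R_1$ one such index from each of up to $k$ of these blocks and apply (15).

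For $j\in R_1$, put $\chi_j=1$ if $|z_j|>Q$. Otherwise, independently, put $\chi_j=Q^2$ with probability $Q^{-2}$ and $\chi_j=0$ with the remaining probability. The expected number of nonzero $\chi_j$ is at most $2k/Q$. For admissible nonexceptional $i$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_{j\in R_1\setminus\{i\}}(\chi_j-1)z_j\langle u_j,u_i\rangle\Big|>\frac1{10}\Big)\le2e^{-Q/50}.$$
Choose an outcome that avoids all these events and has at most $4k/Q$ nonzero $\chi_j$.

The coefficients of $\sum\chi_jz_ju_j$ have modulus at most $n$. Round them to multiples of $n^{-2}$, and call the resulting vector $w$. For given $k$, there are at most $n^{20k/Q}\le e^k$ possibilities for $w$.

For admissible nonexceptional $i$, we have $|\langle w-x,u_i\rangle|\ge3/4$ if $i\in R_0$ and $\chi_i=0$, and $|\langle w-x,u_i\rangle|\le1/8$ if $i\notin R_1$. It follows that:

(i) all but $o(k)$ elements of $R_0$ satisfy $|\langle w,u_i\rangle|\ge5/8$;

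(ii) in any degenerate set, all but $o(k)$ of the elements outside the blocks of $R$ satisfy $|\langle w,u_i\rangle|\le1/4$.

For each pair $(k,w)$ that occurs, fix one degenerate set $R'$ producing it, and take the blocks of $R_0'$ as a container. Suppose $R$ produces the same pair. By (i) for $R'$ and (ii) for $R$, all but $o(k)$ elements of $R_0'$ lie in blocks of $R$. The claim follows.

*A second moment.* Let $\sigma_k$ be the $k$th elementary symmetric polynomial in the $y_b$. Such polynomials are used for concentration under limited independence in [12]. Their advantage here is that each block occurs at most twice in a monomial of $\sigma_k^2$. We show that
$$\sum_{k\le p}\lambda^{2k}\,\mathbb E\sigma_k^2\le e^H,\qquad\lambda=c_1\min(1,\sqrt{H/V}),\tag{16}$$
for a small constant $c_1\le1/2$.

Expand the left side into individual indices. A term is described by the set $J_1$ of indices in blocks used once, together with an ordered pair of indices, possibly equal, in each block used twice. Let $J_2$ be the set of indices in these pairs, and let $J=J_1\cup J_2$. Each description arises at most $2^{|J_1|}$ times.

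Call the term *good* if the Gram matrix of $J$ dominates $Q^{-2}\operatorname{diag}(1_R)$ for some $R\subset J_1$ with $|R|>h$. In that case $\xi_J$ contains independent $N(0,Q^{-2})$ summands on $R$. Integrating over these summands and the marks on $R$ bounds the expectation by $e^{-h\log^4n}$. There are at most $(p+1)n^{2p}$ terms, so the good ones contribute at most $1$.

For the other terms, called *bad*, put $a_i=\iint|g_i|\,dx\,du+1/n$. Apply Lemma 1(c), with $\Gamma_0$ the part of the Gram matrix within blocks. By (5), $\|\Gamma_1\|_{HS}^2\preccurlyeq Q^{-100}H$. So $J$ is free after at most $h$ deletions, and the expectation has modulus at most
$$n^h\prod_{i\in J}a_i.\tag{17}$$

To count the bad terms we need two observations.

*First, for $U\subset J$, fewer than $h$ blocks of $\mathscr B$ disjoint from $U$ contain an index with $|\Pi_Uv_i|^2>Q^{-20}$.* Split the span of $U$ according to the eigenvalues of $\sum_{j\in U}v_j\otimes v_j$. By (5), the projection of such a $v_i$ on the part with eigenvalues at least $1/2$ has squared length $\preccurlyeq Q^{-100}$. By Lemma 1(c), the other part has dimension $\preccurlyeq Q^{-100}H$. Given $h$ such indices in distinct blocks, Lemma 1(a) would yield $hQ^{-20}\preccurlyeq Q^{-100}H$, which is false.

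*Second, there is $S\subset J_1$ with $|S|\le h$ such that $\sum_{i\in J_1}\langle x,v_i\rangle^2\le M|x|^2$ whenever $\Pi_Sx=0$.* Let $\epsilon_i$ be independent Bernoulli variables with mean $\pi=h/(4p)$, and put $A_i=(\pi/2-\epsilon_i)v_i\otimes v_i$. Then $\log\mathbb Ee^{A_i}\le0$. Tropp's inequality for independent symmetric matrices [23, Lemma 3.4] gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum A_i\Big)\le\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{A_i}\Big)\le n.$$
So some outcome has $\sum A_i\le\log(4n)\,\mathrm{Id}$ and $\sum\epsilon_i\le h$. Take $S=\{i:\epsilon_i=1\}$, and note that $2\log(4n)/\pi\le M$.

*Counting the bad terms.* Fix the pairs, and let $|J_1|=q$. We explore $J_1$, starting from $U=J_2\cup S$. To *inspect* a block means to record whether it contains an element of $J_1\setminus U$ and, if so, to add that element to $U$. Repeat the following steps.

1. While some uninspected block of $\mathscr B$ disjoint from $U$ contains an index with $|\Pi_Uv_i|^2>Q^{-20}$, inspect the first such block.
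2. Put $R=J_1\setminus U$. If $|R|\le h$, stop.
3. Otherwise $R$ is degenerate with respect to the span of $U$. Choose a container from the claim, inspect its blocks, and return to step 1.

In step 3, the elements of $R$ are admissible because of step 1. The first part of (14) holds because $S\subset U$. If the second part failed, the term would be good.

The sizes of the containers used sum to at most $2q$. By the first observation, applied to the final $U$, step 1 makes at most $h$ unsuccessful inspections. So there are at most $3q+h$ inspections in all.

Record $S$, the final $R$, the sizes of the containers, their numbers in the lists, and the yes or no outcomes of the inspections. There are at most $n^{3h}C^q$ records. Given the record, the block in which each new index is found is determined by the indices found earlier. Since $\sum_{i\in b}a_i\le2$, summing over the indices in reverse order gives
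$$\sum_{J_1\text{ bad},\ |J_1|=q}\ \prod_{i\in J_1}a_i\le n^{3h}C^q.$$
Combine this with (17) and sum over the pairs. The left side of (16) is then at most
$$1+n^{4h}\sum_{q\ge0}(C\lambda)^q\prod_b\Big(1+C\lambda^2\sum_{i\in b}a_i\Big)\le1+2n^{4h}e^{C\lambda^2(V+1)}.$$
Since $n^{4h}=e^{o(H)}$, this proves (16) for small $c_1$.

*End of the proof.* Suppose $\max|y_b|\le1$, and put
$$\Psi(z)=\prod_b(1+zy_b)=\sum_k\sigma_kz^k,\qquad\Phi(t)=t\Big|\sum y_b\Big|+t^2\sum y_b^2.$$
For all complex $z$ we have $|\Psi(z)|\le e^{\Phi(|z|)}$. For $t\le1/2$ we also have
$$\max_\pm\log|\Psi(\pm t)|\ge t\Big|\sum y_b\Big|-t^2\sum y_b^2,\qquad\log|\Psi(\mathrm it)|\ge\tfrac25t^2\sum y_b^2.$$
Hence $\max_{|z|=t}|\Psi(z)|\ge e^{\Phi(t)/6}$.

If $|\sum y_b|>16H/\lambda$, choose $t\le\lambda$ with $\Phi(t)=16H$. Cauchy's estimate on the circle of radius $2t$ gives $\sum_{k>p}|\sigma_k|t^k\le e^{64H}2^{-p}\le1$. Therefore
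$$\sum_{k\le p}|\sigma_k|\lambda^k\ge e^{8H/3}-1.$$
By (16) and Chebyshev's inequality, this event has probability at most
$$(p+1)\,e^H\,(e^{8H/3}-1)^{-2}\le e^{-4H}.$$
Since $H/\lambda\preccurlyeq\sqrt{HV}+H$, the lemma is proved. ∎
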